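\documentclass[11pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{as}{Assumption}
\def\E{{\rm E}}
\def\Eb{\overline{\rm E}}
\def\tr{{\rm tr}}
\def\CM{{\rm CM}}
\def\CMh{\widehat{\rm CM}}
\def\ph{\widehat{\phi}}
\def\mut{\widetilde{\mu}}
\def\Os{O_{\ast}}

\title{\bf A Short Proof of Second-order Unbiasedness\\ in Empirical Uncertain Bayes Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\large\bf Abstract.}\ \
An empirical uncertain Bayes predictor of a small area mean uses a prior that mixes a conjugate distribution with a point mass.
Sugasawa, Kubokawa and Ogasawara proposed a second-order unbiased estimator of its conditional mean squared error, relying on a theorem of Lohr and Rao.
We give a short direct proof.
One exact identity for a product of two sample means gives the conditional bias and variance of the maximum likelihood estimator, and also justifies estimating them by the bootstrap.
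No bias coefficient is calculated.
The original statement needs amendment: a sign in the bias correction is wrong, and conditions for the existence of the estimator and for identifiability are missing.
We show this by examples, and prove the amended theorem on a compact parameter space, for all natural exponential families with quadratic variance function, with remainder $O_p(m^{-3/2})$ for $m$ areas.

\medskip\noindent
{\bf Key words}: conditional mean squared error, parametric bootstrap, small area estimation, uncertain random effect.

\section{Introduction}

A small area estimate is usually reported with an estimate of its risk.
Booth and Hobert (1998) argued that this risk should be the conditional mean squared error (CMSE) given the observation $y_i$ of the area concerned.
With $m$ areas, estimating the model parameter $\phi$ contributes a term of order $m^{-1}$ to the CMSE.
One therefore asks for an estimator of the CMSE whose conditional bias is $o_p(m^{-1})$.

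Sugasawa, Kubokawa and Ogasawara (2017), hereafter SKO, extended the uncertain random effects of Datta and Mandal (2015) to natural exponential families.
Their main result, Theorem 2 (we refer throughout to the arXiv version), provides such an estimator.
The argument needs three facts about the maximum likelihood (ML) estimator $\ph$:
a formula for its conditional bias, a formula for its conditional variance, and the fact that $\ph$ may be substituted into these formulas.
SKO take the first two from Theorem 1 of Lohr and Rao (2009), and use the third without proof.
The closest direct derivation known to us is Lemma 3.1 of Sugasawa and Kubokawa (2016), who calculate the conditional bias of an estimating-equation estimator explicitly in the model without the point mass.

Here all three facts come from one identity.
Let $\xi_j$ and $\zeta_j$ be centered, square integrable functions of independent observations $y_j$, with averages $\bar\xi$ and $\bar\zeta$. Then
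\begin{equation}\label{key}
\E[\bar\xi\bar\zeta\mid y_i]=\frac1{m^2}\sum_{j=1}^m\E[\xi_j\zeta_j]+\frac{\xi_i\zeta_i-\E[\xi_i\zeta_i]}{m^2},
\end{equation}
since each cross term has a centered factor independent of both $y_i$ and the other factor.
To order $m^{-1}$, the right side is free of $y_i$ and varies smoothly with $\phi$.
The squared error of $\ph$ and the nonlinear part of its error are both made of such products, and we never need to know with which coefficients.
All remainders are bounded in unconditional moments, so no asymptotic theory under the conditional law is needed either.
Apart from the formulas of the model, we quote only two textbook inequalities.

The theorem of SKO is false as printed, and what we prove is a corrected version.
First, their conditional bias $B-\Omega L_i'$ must be $B+\Omega L_i'$, in the notation below.
The plus sign agrees with Sugasawa and Kubokawa (2016).
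Second, their assumptions ensure neither that $\ph$ exists nor that $\phi$ is identifiable, and we add compactness and identifiability conditions.
On the other hand, we drop their condition on the derivatives of the densities, and improve $o_p(m^{-1})$ to $O_p(m^{-3/2})$.

The ingredients are classical.
The expansion of the likelihood equation is that of Cox and Snell (1968), and (\ref{key}) is a simple case of the projection in Hoeffding (1948).
Sobolev's inequality and quadratic identifiability are standard tools for bounding ML estimators; see Masuda (2014) and Spokoiny (2012).
The form of the CMSE estimator and the final Taylor step are those of SKO.
We know the theorem of Lohr and Rao only through SKO, and neither use it nor attribute the sign error to it.

Section \ref{sec:model} sets out the model and the assumptions.
Section \ref{sec:risk} proves the theorems, and Section \ref{sec:ex} gives the counterexamples.
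A moment bound and two verifications are left to the Appendix.

\section{Empirical Uncertain Bayes Estimation}\label{sec:model}

\subsection{Model and notation}

The pairs $(y_j,\theta_j)$, $j=1,\ldots,m$, are independent.
Given $\theta_j$, the observation $y_j$ has density
$$
f(y_j|\theta_j)=\exp\{n_j(\theta_jy_j-\psi(\theta_j))\}
$$
with respect to a measure depending only on the known number $n_j$.
The family is regular, with open natural parameter interval $\Theta$, and $\psi''=Q(\psi')$ for $Q(x)=v_0+v_1x+v_2x^2$.
The area mean is $\mu_j=\psi'(\theta_j)$.
For covariates $x_j\in\mathbb{R}^q$, put $m_j=\psi'(x_j^t\beta)$.
With probability $1-p$ we have $\theta_j=x_j^t\beta$, and with probability $p$ it is drawn from
$$
\pi(\theta)=\exp\{\nu(m_j\theta-\psi(\theta))+\kappa(\nu,m_j)\}.
$$
The parameter is $\phi=(\beta^t,\nu,p)^t\in\Phi$.
The normalizing integral
\begin{equation}\label{lap}
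\int_\Theta\exp\{a\theta-b\psi(\theta)\}d\theta
\end{equation}
is finite on the open set $\{b>0,\ a/b\in\psi'(\Theta)\}$, because the exponent is then strictly concave with an interior maximum.
Being a Laplace transform, it can be differentiated there any number of times under the integral sign.

The marginal density of $y_j$ is $f=pf_1+(1-p)f_2$, where
$$
f_1=e^{\kappa(\nu,m_j)-\kappa(n_j+\nu,\eta_j)},\qquad f_2=f(y_j|x_j^t\beta),\qquad \eta_j=\frac{n_jy_j+\nu m_j}{n_j+\nu}.
$$
Write $L_j(\phi)=\log f$ and $r_j=pf_1/f$.
The posterior of $\mu_i$ gives weight $1-r_i$ to the point $m_i$, and weight $r_i$ to a conjugate law with mean $\eta_i$ and variance $Q(\eta_i)/(n_i+\nu-v_2)$ (Morris, 1983).
Its mean and variance are therefore
$$
\mut_i(\phi)=m_i+r_i(\eta_i-m_i),\qquad
R_{1i}(\phi)=r_i(1-r_i)(\eta_i-m_i)^2+\frac{r_iQ(\eta_i)}{n_i+\nu-v_2}.
$$
For fixed $y_i$, all these functions are infinitely differentiable in the parameter and do not depend on $m$.
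Except on $\psi$, primes denote derivatives in the parameter, and $D$ denotes any partial derivative of order at least one.

\subsection{Maximum likelihood estimator and assumptions}

Let $\ph$ be a measurable maximizer of $\sum_jL_j$ over $\Phi$, and put
$$
d=\ph-\phi,\qquad B(\phi)=\E_\phi[d],\qquad \Omega(\phi)=\E_\phi[dd^t].
$$
The empirical uncertain Bayes (EUB) estimator of $\mu_i$ is $\mut_i(\ph)$.

\begin{as}\label{as}\mbox{}
\begin{itemize}
\item[{\rm (i)}] The $n_j$ are bounded away from zero and infinity.
\item[{\rm (ii)}] The true parameter is an interior point of $\Phi$.
\item[{\rm (iii)}] The set $\Phi$ is compact, and $\nu>\max(0,v_2)$ and $0<p\le1$ on it.
The $x_j$ are bounded, and all the values $x_j^t\beta$ lie in one compact subinterval of $\Theta$.
\item[{\rm (iv)}] There are $c>0$ and a closed ball $U$ centered at the true parameter such that, for all large $m$,
$$
\frac1m\sum_{j=1}^m\E_\phi[L_j(\phi)-L_j(\tau)]\ge c|\tau-\phi|^2,\qquad \phi\in U,\ \tau\in\Phi.
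$$
\end{itemize}
\end{as}

Conditions (i) and (ii) are those of SKO.
Conditions (iii) and (iv) secure what they take for granted, namely that $\ph$ exists and that $B$ and $\Omega$ are $O(m^{-1})$.
In the Fay-Herriot and Poisson-gamma models, and in the binomial-beta model with $n_j\ge4$ in a positive proportion of the areas, (iv) follows from the usual design condition that the eigenvalues of $m^{-1}\sum_jx_jx_j^t$ stay away from zero.
That condition is in turn necessary for $\Omega=O(m^{-1})$ uniformly near the true value.
Both claims are checked in Appendix A3.

We shrink $U$ so that it lies in the interior of $\Phi$, and fix $\delta>0$ smaller than both its radius and its distance from the boundary of $\Phi$.
The convex hull $\Phi^*$ of $\Phi$ also satisfies (iii), and all suprema are taken over $\Phi^*$.
The letters $c$ and $C$ denote positive constants that may change from line to line.

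\subsection{Moment bounds}

The following property of a single observation is proved in Appendix A1.

\begin{lem}\label{lem:mom}
Under {\rm (i)} and {\rm (iii)}, for each $D$ and $k\ge1$, the moments $\E_\phi|DL_j(\tau)|^k$ are bounded uniformly in $j$ and in $\phi,\tau\in\Phi^*$.
\end{lem}

Write $X=\Os(a_m)$ if $\E_\phi|X|^k\le C_ka_m^k$ for every $k\ge1$, uniformly in large $m$, the area index and $\phi\in U$.
These orders multiply, by H\"older's inequality, and are preserved by conditional expectation, by Jensen's inequality.

We use the Marcinkiewicz-Zygmund and Sobolev inequalities in the forms
$$
\E\Big|\sum_{j=1}^mX_j\Big|^k\le C_km^{k/2}\max_j\E|X_j|^k,\qquad
\sup|h|^k\le C_k\int_{\Phi^*}(|h|^k+|h'|^k)d\tau.
$$
The first holds for independent centered $X_j$ and $k\ge2$ (Chow and Teicher, 1997, Section 10.3).
The second holds for continuously differentiable $h$ on the convex body $\Phi^*$ and $k>q+2$ (Adams and Fournier, 2003, Theorem 4.12).
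By Lemma \ref{lem:mom} and the second inequality, $\sup|DL_j|=\Os(1)$.
Thus derivatives in $\tau$ pass under the expectation in
$$
\ell(\tau)=\frac1m\sum_{j=1}^m\{L_j(\tau)-L_j(\phi)\},\qquad \lambda(\tau)=\E_\phi[\ell(\tau)],\qquad Z=\ell-\lambda.
$$
Each $DZ(\tau)$ is an average of independent centered variables, and the two inequalities together give
\begin{equation}\label{sup}
\sup|D\lambda|\le C,\qquad \sup|DZ|=\Os(m^{-1/2}).
\end{equation}

Call a nonrandom function of $\phi$ {\it tame} if it is bounded and Lipschitz on $U$, uniformly in $m$ and the area index.
Sums and products of tame functions are tame.
If $h$ is a polynomial in the $DL_j(\phi)$, then $(hf)'=(h'+hL_j')f$.
Integrating this along a segment and over $y_j$, we see from Lemma \ref{lem:mom} and Fubini's theorem that $\E_\phi[h]$ is tame.
So is $\E_\phi[h'+hL_j']$, which is therefore continuous and is the gradient of $\E_\phi[h]$.
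Taking for $h$ the constant $1$ and the entries of $L_j'$ gives the familiar relations
\begin{equation}\label{bart}
\E_\phi[L_j']=0,\qquad \E_\phi[L_j'(L_j')^t]=-\E_\phi[L_j''].
\end{equation}

\section{Evaluation of the Conditional Risk}\label{sec:risk}

\subsection{Conditional moments of the ML estimator}

Let the data be generated under any $\phi\in U$.
By (iv) and $Z(\phi)=0$,
$$
0\le\ell(\ph)=\lambda(\ph)+Z(\ph)\le-c|d|^2+|d|\sup|Z'|.
$$
Hence $d=\Os(m^{-1/2})$ by (\ref{sup}).
Put $S=Z'(\phi)$ and $J=-\lambda''(\phi)$.
By (\ref{bart}),
$$
\lambda'(\phi)=0,\qquad \E[S\mid y_i]=m^{-1}L_i',\qquad \E[SS^t]=m^{-1}J.
$$
Both $J$ and $\lambda'''(\phi)$ are tame.
Condition (iv) bounds the eigenvalues of $J$ away from zero, so $J^{-1}$ is tame too.

The score $\ell'(\ph)$ vanishes when $|d|<\delta$.
In all cases, therefore, $|\ell'(\ph)|\le\delta^{-3}|d|^3\sup|\ell'|=\Os(m^{-3/2})$.
Expand $\lambda'(\ph)$ to second order and $Z'(\ph)$ to first order about $\phi$.
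Both remainders are $\Os(m^{-3/2})$ by (\ref{sup}), and adding the two expansions gives
\begin{equation}\label{exp}
d=J^{-1}S+Ad+\Os(m^{-3/2}),\qquad A=J^{-1}\big\{Z''(\phi)+\tfrac12\lambda'''(\phi)[d]\big\},
\end{equation}
where $\lambda'''(\phi)[d]$ is the derivative of $\lambda''$ in the direction $d$.

Call a random variable {\it linear} if, up to $\Os(m^{-1})$, it is a linear combination of the entries of $Z'(\phi)$ and $Z''(\phi)$ with tame coefficients.
Since $A=\Os(m^{-1/2})$, (\ref{exp}) gives $d=J^{-1}S+\Os(m^{-1})$.
So the entries of $d$ are linear, and hence so are those of $A$.

Now apply (\ref{key}) to any two entries of $Z'(\phi)$ and $Z''(\phi)$.
The covariances $\E[\xi_j\zeta_j]$ are tame, and the last term is $\Os(m^{-2})$.
Consequently, for linear $X$ and $Y$,
\begin{equation}\label{prod}
\E[XY\mid y_i]=m^{-1}w(\phi)+\Os(m^{-3/2})\quad\text{with $w$ tame},
\end{equation}
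where $m^{-1}w$ is the expected product of the two linear combinations.
Applying (\ref{prod}) to $Ad$ and to $dd^t$, we obtain, for some tame vector $w$,
\begin{equation}\label{cond}
\E[d\mid y_i]=\frac{w+J^{-1}L_i'}{m}+\Os(m^{-3/2}),\qquad
\E[dd^t\mid y_i]=\frac{J^{-1}}{m}+\Os(m^{-3/2}).
\end{equation}
There is no need to calculate $w$, because taking expectations in (\ref{cond}) identifies it:
\begin{equation}\label{unc}
B=m^{-1}w+O(m^{-3/2}),\qquad \Omega=m^{-1}J^{-1}+O(m^{-3/2}),\qquad\text{uniformly on }U.
\end{equation}

From now on $\phi$ is the true value, and $\Os$ refers to this value only.
If $\ph\in U$, we use (\ref{unc}) at both $\ph$ and $\phi$.
Otherwise $|d|>\delta$, and we use the fact that $B$ and $\Omega$ are bounded on the compact set $\Phi$.
In either case,
$$
|B(\ph)-B(\phi)|+|\Omega(\ph)-\Omega(\phi)|\le C(m^{-1}|d|+m^{-3/2}+|d|^3).
$$
Together with (\ref{cond}) and (\ref{unc}), this proves the three facts named in the Introduction.

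\begin{lem}\label{lem:main}
Under Assumption \ref{as}, $d=\Os(m^{-1/2})$, $B$ and $\Omega$ are $O(m^{-1})$, and each of
$$
\E[d\mid y_i]-(B+\Omega L_i'),\qquad \E[dd^t\mid y_i]-\Omega,\qquad B(\ph)-B,\qquad \Omega(\ph)-\Omega
$$
is $\Os(m^{-3/2})$. Functions without an argument are evaluated at the true value.
\end{lem}

\subsection{Approximation of the CMSE}

Fix the area $i$.
Let $G$ denote any finite function of $y_i$ that does not depend on $m$.
A term bounded by $G\cdot\Os(a_m)$ has a conditional expectation given $y_i$ with the same bound, which is thus $O_p(a_m)$.

Let $g$ be a smooth function on $\Phi^*$ that may depend on $y_i$ but not on $m$.
The second-order Taylor polynomial of $g(\ph)$ about $\phi$ has error at most $G|d|^3$.
Lemma \ref{lem:main} therefore gives
\begin{equation}\label{delta}
\E[g(\ph)\mid y_i]=g+(g')^t(B+\Omega L_i')+\tfrac12\tr(g''\Omega)+O_p(m^{-3/2}).
\end{equation}

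Given all the data, $\mu_i$ has mean $\mut_i(\phi)$ and variance $R_{1i}(\phi)$.
Hence the CMSE of the EUB estimator is
$$
\CM_i\equiv\E[(\mut_i(\ph)-\mu_i)^2\mid y_i]=R_{1i}(\phi)+\E[(\mut_i(\ph)-\mut_i(\phi))^2\mid y_i].
$$
Take $g(\tau)=(\mut_i(\tau)-\mut_i(\phi))^2$ in (\ref{delta}).
At $\phi$ we have $g=0$, $g'=0$ and $g''=2\mut_i'(\mut_i')^t$, which yields the first theorem.

\begin{thm}\label{thm:approx}
Put $R_{2i}=(\mut_i')^t\Omega\mut_i'$. Under Assumption \ref{as},
$$
\CM_i=R_{1i}(\phi)+R_{2i}(\phi)+O_p(m^{-3/2}).
$$
\end{thm}

\subsection{Second-order unbiased estimation of the CMSE}\label{sec:est}

With $g=R_{1i}$, (\ref{delta}) reads $\E[R_{1i}(\ph)\mid y_i]=R_{1i}(\phi)+b_i(\phi)+O_p(m^{-3/2})$, where
\begin{equation}\label{b}
b_i=(R_{1i}')^t(B+\Omega L_i')+\tfrac12\tr(R_{1i}''\Omega).
\end{equation}
Both $b_i$ and $R_{2i}$ are finite sums of terms $gM$, with $g$ as above and $M$ an entry of $B$ or $\Omega$.
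For each such term, Lemma \ref{lem:main} gives
\begin{equation}\label{plug}
|g(\ph)M(\ph)-g(\phi)M(\phi)|\le G|M(\ph)-M(\phi)|+G|d||M(\phi)|=G\cdot\Os(m^{-3/2}).
\end{equation}
So $R_{1i}(\ph)-b_i(\ph)+R_{2i}(\ph)$ has conditional expectation $R_{1i}(\phi)+R_{2i}(\phi)+O_p(m^{-3/2})$.
By Theorem \ref{thm:approx}, we have proved the main theorem.

\begin{thm}\label{thm:main}
Put $\CMh_i=R_{1i}(\ph)-b_i(\ph)+R_{2i}(\ph)$, with $b_i$ as in $(\ref{b})$. Under Assumption \ref{as},
$$
\E[\CMh_i-\CM_i\mid y_i]=O_p(m^{-3/2})=o_p(m^{-1}).
$$
\end{thm}

Both theorems hold uniformly in $i$.
Indeed, $r_i=p+p(1-p)\partial L_i/\partial p$ and $\sup|DL_i|=\Os(1)$, so $G$ may be taken as $(1+y_i^2)\Os(1)$, and $\E[y_i^2]$ is bounded.

For computation, SKO replace $B(\ph)$ and $\Omega(\ph)$ by parametric bootstrap estimates.
We take these to be the averages of $\ph^*-\ph$ and $(\ph^*-\ph)(\ph^*-\ph)^t$ over bootstrap ML estimates $\ph^*$.
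Following Lahiri, Maiti, Katzoff and Parsons (2007), SKO also replace derivatives by the quotients
$$
\Delta_eg=\frac{g(\ph+z_me)-g(\ph-z_me)}{2z_m},\qquad
\Delta_e^2g=\frac{g(\ph+z_me)+g(\ph-z_me)-2g(\ph)}{z_m^2}
$$
along coordinate vectors $e$, using $(\Delta^2_{e_k+e_l}-\Delta^2_{e_k}-\Delta^2_{e_l})g/2$ for mixed derivatives.
The next theorem, proved in Appendix A2, contains their Theorem 3 and removes their requirement $z_m=o(m^{-1})$.

\begin{thm}\label{thm:num}
Let Assumption \ref{as} hold and $z_m\to0$.
For $g=f_1,f_2,L_i,\mut_i$ and $R_{1i}$ in area $i$, these quotients differ from the derivatives at $\ph$ by $O_p(z_m^2)$.
With the quotients and any number of bootstrap replications, the conditional bias of $\CMh_i$ is $O_p(m^{-3/2}+z_m^2m^{-1})=o_p(m^{-1})$.
\end{thm}

\section{Counterexamples to the Original Statement}\label{sec:ex}

The three models below are those that SKO give as satisfying their assumptions.

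\medskip\noindent
{\bf [1] Fay-Herriot model: the sign.}\ \
Let $n_j=x_j=1$, and let $\Phi$ be a box satisfying (ii) and (iii).
Then (iv) holds by Appendix A3, and $J$ does not depend on $m$.
The estimator printed in SKO is $\CMh_i^{-}=\CMh_i+2(R_{1i}')^t\Omega L_i'$, with the last term evaluated at $\ph$.
By Theorem \ref{thm:main}, (\ref{unc}) and (\ref{plug}),
$$
m\,\E[\CMh_i^{-}-\CM_i\mid y_i]\longrightarrow H(y_i)\equiv2(R_{1i}')^tJ^{-1}L_i'\qquad\text{in probability}.
$$
Here $f_2/f_1=(1+1/\nu)^{1/2}\exp\{-(y_i-\beta)^2/(2+2\nu)\}$.
As $y_i\to\infty$, both $1-r_i$ and $r_i'$ thus vanish faster than any power of $y_i$.
With $e_\nu$ the coordinate vector of $\nu$, it follows that
$$
R_{1i}'\to-\frac{e_\nu}{(1+\nu)^2},\qquad \frac{L_i'}{y_i^2}\to-\frac{e_\nu}{2(1+\nu)^2},\qquad
\frac{H(y_i)}{y_i^2}\to\frac{e_\nu^tJ^{-1}e_\nu}{(1+\nu)^4}>0.
$$
So $H(y_i)>0$ with positive probability, and the conditional bias of $\CMh_i^-$ is not $o_p(m^{-1})$.

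\medskip\noindent
{\bf [2] Poisson-gamma model: existence.}\ \
Let $x_j=1$ and let $\beta$ range over $\mathbb{R}$.
With positive probability all counts are zero.
The likelihood is then below one everywhere and tends to one as $\beta\to-\infty$.
It has no maximizer, so $B$ and $\Omega$ are undefined for every $m$.
Some restriction such as (iii) is needed.

\medskip\noindent
{\bf [3] Binomial-beta model: identifiability.}\ \
Let $n_j=x_j=1$ and $m_j=1/3$.
The data are Bernoulli variables with mean $1/3$ whatever $(\nu,p)$ may be, and $r_i=p$.
Compare $(\nu,p)=(1,1/4)$ with $(3,1/2)$ on the event $y_i=1$.
Both give $\mut_i=5/12$, while $R_{1i}$ equals $17/432$ and $23/720$, respectively.
The two values of $\CM_i$ therefore differ by $1/135$ for every $m$, although the data have the same law.
No estimator has vanishing conditional bias at both points, so (iv) cannot simply be omitted.

\section{Concluding Remarks}

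To order $m^{-1}$, conditioning on one area changes only the mean of the score, and by (\ref{key}) leaves products of sample means unchanged.
This observation gave the conditional moments of the ML estimator, the validity of the plug-in step, and with them the corrected theorem of SKO.
The exponential family entered the proof only through smoothness and Lemma \ref{lem:mom}.
We have not treated non-compact parameter spaces, where Example [2] shows that the statement itself may need to be reformulated.

\bigskip
\begin{center}{\large\bf Appendix}\end{center}

\noindent
{\bf A1. Proof of Lemma \ref{lem:mom}.}\ \
Write $y=y_j$ and $\theta_0=x_j^t\beta$.
All constants are uniform in $j$ and on $\Phi^*$.
Take an interval of small fixed length with endpoint $\theta_0$, on the side where $y(\theta-\theta_0)\ge0$.
On it, both $\pi(\theta)$ and $f(y|\theta)/f(y|\theta_0)$ are bounded away from zero.
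Hence $f_1\ge cf_2$.
Since $p$ is bounded away from zero,
\begin{equation}\label{comp}
c\bar f\le f\le2\bar f,\qquad\text{where }\bar f=(f_1+f_2)/2.
\end{equation}

We realize $\bar f$ as follows.
Draw $\vartheta$ from $\pi$, and independently a fair coin $s\in\{0,1\}$.
Then draw $y$ from $f(\cdot|\vartheta)$ if $s=1$, and from $f(\cdot|\theta_0)$ if $s=0$.
Let $\gamma_\tau$ be the joint density under the parameter $\tau$, and $\Eb_\tau$ its expectation.
Up to a term free of $\tau$,
$$
\log\gamma_\tau=\nu(m_j\vartheta-\psi(\vartheta))+\kappa(\nu,m_j)+(1-s)n_j(\theta_0y-\psi(\theta_0)).
$$
Thus $|D\log\gamma_\tau|\le CT$ for $T=1+|\vartheta|+|\psi(\vartheta)|+(1-s)|y|$.

For some $\varepsilon>0$ we have $\Eb_\tau[e^{2\varepsilon T}]\le C$.
To see this, use $e^{|x|}\le e^x+e^{-x}$, and note that $y$ and $\vartheta$ are independent given $s=0$.
The bound then involves only the integral (\ref{lap}) at $(\nu m_j\pm2\varepsilon,\nu\pm2\varepsilon)$ and the function $\psi$ at $\theta_0\pm2\varepsilon/n_j$, apart from bounded factors.
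For small $\varepsilon$, these arguments stay in compact subsets of the respective domains.

If $D$ has order at most $k$, differentiation under the integral gives $|Df|\le C\bar f\,\Eb_\tau[T^k\mid y]$.
Each derivative of $L_j$ is a polynomial in the ratios $Df/f$.
By (\ref{comp}) and Jensen's inequality, it therefore suffices to bound $\Eb_\phi\{\Eb_\tau[T^k\mid y]\}$ for every $k$.

Put $\rho=\gamma_\tau/\gamma_\phi$.
The mean value theorem gives $\log\rho\ge-C_0T$ for a constant $C_0$.
With $V=C_0\Eb_\phi[T\mid y]$, Jensen's inequality gives $\Eb_\phi[\rho\mid y]\ge e^{-V}$, as in the ascent property of the EM algorithm.
Splitting according to whether $\varepsilon T\le V$, we have $T^k\le(V/\varepsilon)^k+e^{-V}T^ke^{\varepsilon T}$.
By Bayes' formula,
$$
\Eb_\tau[T^k\mid y]=\frac{\Eb_\phi[T^k\rho\mid y]}{\Eb_\phi[\rho\mid y]}\le(V/\varepsilon)^k+\Eb_\phi[T^ke^{\varepsilon T}\rho\mid y].
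$$
The $\Eb_\phi$-expectation of the right side is at most $C\Eb_\phi[T^k]+\Eb_\tau[T^ke^{\varepsilon T}]$, which is bounded. \qed

\bigskip\noindent
{\bf A2. Proof of Theorem \ref{thm:num}.}\ \
Each $g$ is smooth on a fixed compact neighborhood of $\Phi^*$.
(The bound $f_1\ge cf_2$ keeps $f$ positive for $p$ slightly above one.)
By Taylor's theorem,
$$
|\Delta_eg-e^tg'(\ph)|+|\Delta_e^2g-e^tg''(\ph)e|\le Gz_m^2,
$$
and mixed derivatives follow by polarization.
The same bound holds for $L_i'$ if it is assembled from the quotients of $f_1$ and $f_2$.
In $\CMh_i$, every derivative is multiplied by an entry of $B(\ph)$ or $\Omega(\ph)$, which is $\Os(m^{-1})$ by Lemma \ref{lem:main}.
So the quotients change $\CMh_i$ by $G\cdot\Os(z_m^2m^{-1})$.
Finally, $\CMh_i$ is affine in these entries, and the bootstrap averages are exactly unbiased for them given the data.
The bootstrap therefore adds no bias. \qed

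\bigskip\noindent
{\bf A3. Condition (iv) in the three models.}\ \
Assume (i)--(iii), and put $K_j=\E_\phi[L_j(\phi)-L_j(\tau)]$.
This divergence dominates the squared Hellinger distance, so the Cauchy-Schwarz inequality gives
$$
(\E_\phi[h]-\E_\tau[h])^2\le2(\E_\phi[h^2]+\E_\tau[h^2])K_j
$$
for any function $h$ of $y_j$.
In the three models $\E[y_j^8]$ is bounded on $\Phi$.
The first four moments of $y_j$ under $\phi$ and $\tau$ thus differ by at most $CK_j^{1/2}$.
The first moment gives $K_j\ge c(x_j^t\Delta\beta)^2$, where $\Delta$ now denotes the difference between the two parameter values.

The conditional moments $P_k(\mu)=\E[y_j^k\mid\mu_j=\mu]$ satisfy $P_{k+1}=\mu P_k+n_j^{-1}Q\,dP_k/d\mu$.
So $P_k$ is a polynomial of degree at most $k$, in which $\mu^k$ has coefficient $\prod_{l=0}^{k-1}(1+lv_2/n_j)$.
For $k\le4$ this is bounded away from zero, provided $n_j\ge4$ in the binomial case.
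The first four moments of $\mu_j$ then also differ by at most $CK_j^{1/2}$.
Integrating the $\theta$-derivatives of $(\psi'(\theta)-m_j)^k\pi(\theta)$ for $k=3$ and $k=1$, as in Morris (1983), we get
$$
\nu=\frac{3\E[Q(\mu_j)(\mu_j-m_j)^2]}{\E[(\mu_j-m_j)^4]},\qquad p=\frac{(\nu-v_2)\E[(\mu_j-m_j)^2]}{Q(m_j)},
$$
since the point mass contributes to none of these expectations.
The denominators are bounded away from zero, so $K_j\ge c\{(\Delta\nu)^2+(\Delta p)^2\}$.
Summing the two lower bounds over the areas shows that the design condition implies (iv).

Conversely, suppose that $\sum_j(x_j^tu_m)^2=o(m)$ along a subsequence, for unit vectors $u_m$.
Let $\tau$ be obtained from $\phi$ by shifting $\beta$ by $Nu_m/\sqrt m$, with $N$ fixed.
Lemma \ref{lem:mom} and (\ref{bart}), applied to the model with the single covariate $1$, give $K_j\le C(x_j^t\Delta\beta)^2$.
Hence $\sum_jK_j\to0$, and the total variation distance between the two laws of the data tends to zero.
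Under one of them, $|d|\ge N/(2\sqrt m)$ with probability at least $1/2-o(1)$, so that $m\,\tr\,\Omega\ge N^2/8-o(1)$.
As $N$ is arbitrary, $m\Omega$ is not uniformly bounded near $\phi$.

\bigskip
\begin{center}{\large\bf References}\end{center}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Adams, R. A. and Fournier, J. J. F. (2003). {\it Sobolev Spaces}, 2nd ed. Academic Press.
\item Booth, J. G. and Hobert, J. P. (1998). Standard errors of prediction in generalized linear mixed models. {\it J. Amer. Statist. Assoc.} {\bf 93}, 262--272.
\item Chow, Y. S. and Teicher, H. (1997). {\it Probability Theory}, 3rd ed. Springer.
\item Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. {\it J. Roy. Statist. Soc. B} {\bf 30}, 248--275.
\item Datta, G. S. and Mandal, A. (2015). Small area estimation with uncertain random effects. {\it J. Amer. Statist. Assoc.} {\bf 110}, 1735--1744.
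\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. {\it Ann. Math. Statist.} {\bf 19}, 293--325.
\item Lahiri, S. N., Maiti, T., Katzoff, M. and Parsons, V. (2007). Resampling-based empirical prediction: an application to small area estimation. {\it Biometrika} {\bf 94}, 469--485.
\item Lohr, S. L. and Rao, J. N. K. (2009). Jackknife estimation of mean squared error of small area predictors in nonlinear mixed models. {\it Biometrika} {\bf 96}, 457--468.
\item Masuda, H. (2014). Parametric estimation of L\'evy processes. arXiv:1409.0292.
\item Morris, C. N. (1983). Natural exponential families with quadratic variance functions: statistical theory. {\it Ann. Statist.} {\bf 11}, 515--529.
\item Spokoiny, V. (2012). Parametric estimation. Finite sample theory. {\it Ann. Statist.} {\bf 40}, 2877--2909.
\item Sugasawa, S. and Kubokawa, T. (2016). On conditional prediction errors in mixed models with application to small area estimation. {\it J. Multivariate Anal.} {\bf 148}, 18--33. Cited from arXiv:1411.7759.
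\item Sugasawa, S., Kubokawa, T. and Ogasawara, K. (2017). Empirical uncertain Bayes methods in area-level models. {\it Scand. J. Statist.} {\bf 44}, 684--706. Cited from arXiv:1510.07361.
\end{list}}

\end{document}
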